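\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}
\newcommand{\mat}[1]{{\bf #1}}

\begin{document}

\title{A Short Proof of the Regret Bound for Online Newton Step with Estimated Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the ONSEG Regret Bound}
\institute{}
\maketitle

\begin{abstract}
In bandit convex optimization, a learner sees one value of each loss function. For this problem, Liu et al.~\cite{Liu} introduced the Online Newton Step algorithm with Estimated Gradient (ONSEG). Their main theorem bounds its expected regret over $T$ rounds for $\sigma$-nice losses bounded by $F$. We give a short proof of that theorem, with the same parameters and constants, for every outcome of the algorithm's randomness. The proof needs no analysis of the Newton update: a bounded loss cannot have large curvature, and this forces the stated bound to be at least the trivial bound $2FT$. In particular, the theorem does not yield the $\mathcal{O}(T^{2/3})$ rate announced with it. No other proof can yield that rate, since ONSEG with the prescribed parameters has linear regret on a fixed quadratic. For strongly convex losses, we recover the rate up to a logarithmic factor by changing the sampling radius.
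\end{abstract}

\section{Introduction}
An online learner makes decisions one at a time and is compared with the best fixed decision in hindsight. When gradients are available, two standard methods are Online Gradient Descent~\cite{Zinkevich}, which is of first order, and Online Newton Step (ONS)~\cite{HAK}, which is of second order. When only the incurred loss is available, the gradient must be estimated. Flaxman et al.~\cite{FKM} did so from a single function value and obtained $\mathcal{O}(T^{5/6})$ expected regret for bounded convex losses.

Liu et al.~\cite{Liu} fed the same estimate to ONS and called the resulting algorithm ONSEG. In the notation of Section 2, their main theorem \cite[Theorem 1]{Liu} takes
\begin{equation}\label{par}
\delta=\sqrt[3]{\frac{25d^4D^2r\log^2T}{3T^2}},\qquad
\gamma=\sqrt[3]{\frac{15d^2D\log T}{rT}},\qquad
\alpha=\frac{\sigma\delta^2}{d^2F^2},
\end{equation}
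and states that the expected regret is at most
\begin{equation}\label{bound}
B_T\triangleq 6FT^{\frac23}\sqrt[3]{\frac{15d^2D\log T}{r}}+\frac{5d}{\alpha}\log T .
\end{equation}
Their argument uses exp-concavity of the smoothed losses, generalized projections, the log-determinant estimate for ONS, and bounds on the errors caused by smoothing the losses and shrinking the feasible set. It also has a gap: it analyzes the update as if it were made with the exact gradients of the smoothed losses, whereas the algorithm uses their random estimates.

One may ask how much of this machinery the theorem needs. Our contribution is a proof that uses none of it. The assumptions imply $\sigma rD\le18F$, and substituting this into \eqref{bound} gives $B_T\ge2FT$, which no regret can exceed. The proof is short because the inequality is weaker than it looks. It was read in \cite{Liu} as an $\mathcal{O}(T^{2/3})$ bound, but $\alpha$ depends on $T$, and the second term of \eqref{bound} has order $T^{4/3}/\log^{1/3}T$. We prove the inequality as stated, and we show that the announced rate is false.

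Section 2 fixes the notation and the assumptions. Section 3 recalls the algorithm and contains the entire proof. Section 4, which that proof does not use, examines stronger versions of the statement. Section 5 discusses related work, and Section 6 concludes.

\section{Preliminaries}
We begin with the symbols and then describe the problem.

\subsection{Notations and Symbols}
Our notation, collected in Table~\ref{tab}, follows \cite{Liu}. The norm $\|\cdot\|$ is Euclidean, $\|\mat x\|_{\mat A}^2=\mat x^\top\mat A\mat x$, and $\mathbb E_{t-1}$ is the expectation conditional on the first $t-1$ rounds.

\begin{table}[htbp]
\centering
\caption{Symbols.\label{tab}}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\mathbb B$, $\mathbb S$ & closed unit ball and unit sphere of $\mathbb R^d$\\
$\mathcal P$, $D$ & compact convex feasible set and its diameter\\
$r$ & a positive radius with $r\mathbb B\subseteq\mathcal P$, so that $D\ge2r$\\
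$F$ & a bound on $|f_t|$ over $\mathcal P$\\
$\hat f_\rho$ & $\hat f_\rho(\mat x)=\mathbb E[f(\mat x+\rho\mat u)]$, with $\mat u$ uniform on $\mathbb B$\\ \hline
\end{tabular}
\end{table}

\subsection{Bandit Convex Optimization}
Losses $f_1,\dots,f_T$, with $T\ge2$, are chosen before play begins. In round $t$ the learner plays $\mat x_t\in\mathcal P$ and observes $f_t(\mat x_t)$. Its regret is
\[
R_T=\sum_{t=1}^Tf_t(\mat x_t)-\inf_{\mat x\in\mathcal P}\sum_{t=1}^Tf_t(\mat x).
\]

Following Hazan et al.~\cite[Definition 4.2]{HLS}, a function $f$ is \emph{$\sigma$-nice}, for $\sigma>0$, if for every $\rho>0$ and every minimizer $\mat p$ of $\hat f_\rho$ over $\mathcal P$:
(i) some minimizer of $\hat f_{\rho/2}$ over $\mathcal P$ is within $\rho/2$ of $\mat p$; and
(ii) $\hat f_\rho$ is $\sigma$-strongly convex on $\mat p+3\rho\mathbb B$.
We need only the following standard consequence of (ii) and the minimality of $\mat p$:
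\begin{equation}\label{growth}
\hat f_\rho(\mat z)-\hat f_\rho(\mat p)\ge\frac\sigma2\|\mat z-\mat p\|^2
\qquad\text{for }\mat z\in\mathcal P\text{ with }\|\mat z-\mat p\|\le3\rho .
\end{equation}

The definition averages $f$ over points outside $\mathcal P$, which \cite{Liu} does not discuss. The convention accompanying the definition is that bounds on $\mathcal P$ also hold at those points \cite[Section 4.1.1]{HLS}; it is used there for radii up to $D/2$. For convex losses, which are the setting of \cite[Section 2.2]{Liu}, we do not need that convention. Thus a \emph{$\sigma$-nice loss bounded by $F$} may be understood in either of two ways:
\begin{itemize}
\item[(a)] $|f|\le F$ on $\mathcal P+\frac D3\mathbb B$, and $f$ need not be convex;
\item[(b)] $f$ is convex (on $\mathcal P+\frac r4\mathbb B$ suffices), and $|f|\le F$ is required only on $\mathcal P$.
\end{itemize}
We cover both. Section 4 shows that the theorem fails if neither is assumed.

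\section{The Online Newton Step Algorithm with Estimated Gradient}
ONSEG plays a random point near a center $\mat y_t$ and moves the center by a Newton step, as shown in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{ONSEG \cite{Liu}\label{alg}}
\LinesNumbered
\KwIn{$d,F,D,\sigma,T,\delta,\gamma$}
$\alpha=\frac{\sigma\delta^2}{d^2F^2}$, $\ \beta=\frac12\min\{\frac{\delta}{4dFD},\alpha\}$, $\ \varepsilon=\frac1{\beta^2D^2}$, $\ \mat A_0=\varepsilon\mat I$, $\ \mat y_1=\mat 0$\\
\For{$t=1,\dots,T$}{
Draw $\mat v_t$ uniformly from $\mathbb S$ and play $\mat x_t=\mat y_t+\delta\mat v_t$\\
$\mat g_t=\frac d\delta f_t(\mat x_t)\mat v_t$, $\quad\mat A_t=\mat A_{t-1}+\mat g_t\mat g_t^\top$\\
$\mat y_{t+1}=$ the point of $(1-\gamma)\mathcal P$ nearest to $\mat y_t-\frac1\beta\mat A_t^{-1}\mat g_t$ in $\|\cdot\|_{\mat A_t}$
}
\end{algorithm}

As in \cite{Liu}, the algorithm is run with $\delta/r\le\gamma<1$, so that its plays are feasible: $\mat x_t\in(1-\gamma)\mathcal P+\gamma\mathcal P=\mathcal P$. Feasibility is the only property of the algorithm that the main theorem needs.\footnote{The statement in \cite{Liu} also records the bound $dF/\delta$ on the gradient of the smoothed loss. Wherever $|f|\le F$ on the sampling sphere, it is immediate from the identity $\nabla\hat f_\delta(\mat y)=\frac d\delta\mathbb E[f(\mat y+\delta\mat v)\mat v]$ of \cite{FKM}, with $\mat v$ uniform on $\mathbb S$. We do not use it.}

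\begin{theorem}\label{main}
Let $f_1,\dots,f_T$ be $\sigma$-nice losses bounded by $F$, and let $\delta,\gamma,\alpha$ be given by \eqref{par}. Then every sequence $\mat x_1,\dots,\mat x_T\in\mathcal P$ satisfies
\[
R_T\le6FT^{\frac23}\sqrt[3]{\frac{15d^2D\log T}{r}}+\frac{5d}{\alpha}\log T .
\]
In particular, the expected regret of ONSEG satisfies the same bound.
\end{theorem}

\noindent\textbf{Proof:} We first show that
\begin{equation}\label{curv}
\sigma rD\le18F .
\end{equation}
Let $f=f_1$, and let $\mat p$ minimize $\hat f_\rho$ over $\mathcal P$, with $\rho$ chosen as follows.

In case (a), take $\rho=D/3$. Some $\mat z\in\mathcal P$ has $D/2\le\|\mat z-\mat p\|\le D=3\rho$. Since $|\hat f_\rho|\le F$ on $\mathcal P$, Eq.~\eqref{growth} gives $2F\ge\sigma D^2/8\ge\sigma rD/4$.

In case (b), take $\rho=r/4$. Some $\mat z\in\frac34\mathcal P$ has $\|\mat z-\mat p\|\ge3D/8\ge3\rho$. We have $\hat f_\rho(\mat z)\le F$ because $\mat z+\rho\mathbb B\subseteq\mathcal P$, and $\hat f_\rho(\mat p)\ge f(\mat p)\ge-F$ by Jensen's inequality. By \eqref{growth}, $\hat f_\rho$ has average slope at least $3\sigma\rho/2$ over the first $3\rho$ units of the segment from $\mat p$ to $\mat z$. By convexity the same holds over the whole segment, so $2F\ge\frac{3\sigma\rho}2\cdot\frac{3D}8=\frac9{64}\sigma rD$. Thus \eqref{curv} holds in both cases.

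Now \eqref{par} says that $\delta=r\gamma^2/3$ and $5d^2\log T=rT\gamma^3/(3D)$. Substituting these into \eqref{bound} and using \eqref{curv}, we get
\begin{equation}\label{key}
B_T=FT\left(6\gamma+\frac{3dF}{\sigma rD\,\gamma}\right)
\ge FT\left(6\gamma+\frac1{6\gamma}\right)\ge2FT\ge R_T,
\end{equation}
where the last step holds because $|f_t|\le F$ on $\mathcal P$. \qed

\medskip
One might instead leave a convex loss undefined outside $\mathcal P$, and restrict $\hat f_\rho$ and its minimization to $\{\mat x:\mat x+\rho\mathbb B\subseteq\mathcal P\}$. The argument for (b) then applies unchanged, since for $\rho=r/4$ this set is convex and contains $\frac34\mathcal P$.

\section{Evaluations of the Bound}
Since the proof ignores the update rule, it is natural to ask whether it misses a stronger result. We examine the rate, the sampling radius and the assumptions in turn.

\paragraph{The Announced Rate}
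With the parameters \eqref{par}, ONSEG can fail to learn even a single quadratic.

\begin{theorem}\label{lower}
Let $\mathcal P=[-1,1]$, $d=r=1$, $D=\sigma=2$, $F=9$, and $f_t(x)=f(x)=(x-1)^2$ for all $t$. These losses are $\sigma$-nice and satisfy both (a) and (b). With the parameters \eqref{par}, ONSEG has $\mathbb E[R_T]\ge(1-o(1))T$ as $T\to\infty$.
\end{theorem}

\noindent\textbf{Proof:} Niceness follows from $\hat f_\rho=f+\rho^2/3$, and (a) and (b) are clear. Take $T$ large enough that $\gamma<1$. The projection clips to an interval containing $0$, so $|y_{t+1}|\le|y_t-\phi_t(g_t)|$, where
\[
\phi_t(g)=\frac{g}{\beta(A_{t-1}+g^2)} .
\]
The function $\phi_t$ is odd, and $|\phi_t'|\le1/(\beta\varepsilon)=4\beta\le2\alpha\le\delta^2/4$. On $\mathcal P$ we have $|f|\le4$ and $|f'|\le4$. Hence $|\phi_t(g_t)|\le\delta$, and averaging over $v_t=\pm1$ gives
\[
\bigl|\mathbb E_{t-1}[\phi_t(g_t)]\bigr|
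=\frac12\left|\phi_t\!\left(\frac{f(y_t+\delta)}\delta\right)-\phi_t\!\left(\frac{f(y_t-\delta)}\delta\right)\right|\le\delta^2 .
\]
As $|y_t|\le1$, it follows that $\mathbb E[y_{t+1}^2]\le\mathbb E[y_t^2]+3\delta^2$, and so $\mathbb E[y_t^2]\le3T\delta^2$ for $t\le T$. Therefore
\[
\mathbb E[f(x_t)]\ge1-2\,\mathbb E[x_t]=1-2\,\mathbb E[y_t]\ge1-2\delta\sqrt{3T}.
\]
Finally, $\min_{\mathcal P}f=0$, and $\delta\sqrt T\to0$ by \eqref{par}. \qed

\paragraph{The Sampling Radius}
The radius $\delta=r\gamma^2/3$ is too small. For strongly convex losses, a larger one turns the same formula \eqref{bound} into a sublinear bound. This follows by combining an identity of He and Zhang~\cite[Eq.~(13)]{HZ} with the ONS potential argument of~\cite{HAK}.

\begin{theorem}\label{repair}
Let each $f_t$ be $\sigma$-strongly convex on $\mathcal P$, with $|f_t|\le F$ there. Let $\gamma<1$ be given by \eqref{par}, but take $\delta=r\gamma/2$ and $\alpha=\sigma\delta^2/(d^2F^2)$. Then ONSEG satisfies $\mathbb E[R_T]\le B_T=\mathcal O(T^{2/3}\log^{1/3}T)$.
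\end{theorem}

\noindent\textbf{Proof:} Fix $\mat x\in\mathcal P$ and put $\mat b_t=(1-\gamma)\mat x-\mat y_t$. The ball $\mat y_t+\delta\mathbb B$ lies in the interior of $\mathcal P$, so $f_t$ is Lipschitz on it. Let $\mat u$ be uniform on $\mathbb B$ and $\mat z=\mat y_t+\delta\mat u$. The divergence theorem for the field $\mat u\mapsto f_t(\mat z)(\mat u/d+\mat b_t/\delta)$, followed by strong convexity and $\mathbb E[\mat u]=\mat 0$, gives
\begin{align*}
\mathbb E_{t-1}[f_t(\mat x_t)+\mat g_t^\top\mat b_t]
&=\mathbb E_{\mat u}\bigl[f_t(\mat z)+\nabla f_t(\mat z)^\top(\mat b_t+\tfrac\delta d\mat u)\bigr]\\
&\le\mathbb E_{\mat u}\bigl[f_t\bigl((1-\gamma)\mat x+(\delta+\tfrac\delta d)\mat u\bigr)\bigr]-\tfrac\sigma2\|\mat b_t\|^2\\
&\le f_t(\mat x)+2\gamma F-\tfrac\sigma2\|\mat b_t\|^2 .
\end{align*}
The last line uses convexity and $\delta+\delta/d\le\gamma r$. Since $\|\mat g_t\|\le dF/\delta$ and $\beta\le\alpha$, we have $\beta(\mat g_t^\top\mat b_t)^2\le\sigma\|\mat b_t\|^2$. Thus
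\[
\mathbb E[f_t(\mat x_t)]-f_t(\mat x)\le2\gamma F+\mathbb E[Q_t],\qquad
Q_t\triangleq-\mat g_t^\top\mat b_t-\tfrac\beta2(\mat g_t^\top\mat b_t)^2 .
\]
The projection does not increase the $\mat A_t$-distance to $(1-\gamma)\mat x$, that is, $\|\mat b_{t+1}\|_{\mat A_t}\le\|\mat b_t+\frac1\beta\mat A_t^{-1}\mat g_t\|_{\mat A_t}$. Squaring yields
\[
Q_t\le\frac\beta2\left(\|\mat b_t\|_{\mat A_{t-1}}^2-\|\mat b_{t+1}\|_{\mat A_t}^2\right)+\frac1{2\beta}\mat g_t^\top\mat A_t^{-1}\mat g_t .
\]
Here $\mat g_t^\top\mat A_t^{-1}\mat g_t=1-\frac{\det\mat A_{t-1}}{\det\mat A_t}\le\log\frac{\det\mat A_t}{\det\mat A_{t-1}}$. Also $\|\mat b_1\|\le D$, and $\mat A_T\preceq\varepsilon T\mat I$ because $\|\mat g_t\|^2\le\varepsilon/64$. Since $\gamma<1$ forces $T\ge3$, summing gives
\[
\sum_{t=1}^TQ_t\le\frac{1+d\log T}{2\beta}\le\left(\frac{8dFD}\delta+\frac2\alpha\right)d\log T=\frac{16}{15}\gamma^2FT+\frac{2d}\alpha\log T .
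\]
Adding $2\gamma FT$, we obtain $\mathbb E[R_T]\le6\gamma FT+\frac{5d}\alpha\log T=B_T$. Both terms now have order $T^{2/3}\log^{1/3}T$. \qed

\paragraph{Losses Outside the Feasible Set}
If the losses are neither convex nor bounded by $F$ outside $\mathcal P$, ONSEG can violate the bound of Theorem~\ref{main}. Let $d=4$ and write $\mat x=(x_1,\mat x')$. Fix a smooth even $\chi:\mathbb R^3\to[0,1]$ that equals $1$ for $\|\mat x'\|\le1$ and $0$ for $\|\mat x'\|\ge2$. Fix a smooth nondecreasing $\varphi$ with $\varphi(s)\le s$, with $\varphi(s)=s$ for $s\le1$, and with $\varphi(s)=2$ for $s\ge3$. For a large constant $K$, put
\[
e(\mat x)=\chi(\mat x')\bigl(\|\mat x\|^2-K^2\varphi(\|\mat x\|^2/K^2)\bigr),\qquad h(\mat x)=\|\mat x\|^2-e(\mat x).
\]
Then $\min\{\|\mat x\|^2,K^2\}\le h(\mat x)\le\|\mat x\|^2$. The function $e$ vanishes on $K\mathbb B$ and off the tube $\|\mat x'\|\le2$, and $\|\nabla^2e(\mat x)\|=\mathcal O(\|\mat x\|^2)$ uniformly in $K\ge1$. The tube fills an $\mathcal O(\rho^{-3})$ fraction of any ball of radius $\rho$. On $3\rho\mathbb B$, therefore, $\nabla^2\hat e_\rho$ is zero if $\rho\le K/4$ and is $\mathcal O(1/K)$ otherwise. So for large $K$, every $\hat h_\rho$ is even and $1$-strongly convex on $3\rho\mathbb B$.

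If $\|\mat x\|>3\rho$, then $h\ge4\rho^2$ on at least half of $\mat x+\rho\mathbb B$: on all of it when $\rho\le K/4$, and off the tube otherwise. Hence $\hat h_\rho(\mat x)\ge2\rho^2>\hat h_\rho(\mat 0)$, and $\mat 0$ is the unique minimizer of every $\hat h_\rho$.

Now take $\mathcal P=\{|x_1|\le\ell,\ \|\mat x'\|\le1\}$ with $\ell\ge2K+1$, and let $r=1$ and $F=2K^2$. The loss $f_t(\mat x)=h(x_1-\ell,\mat x')-F$ is $1$-nice, has range $[-F,0]$ on $\mathcal P$, and vanishes on $\mathbb B$. ONSEG therefore never moves its center, and $R_T=FT$. Choose $T$ so that $\frac1{24}\le\gamma\le\frac1{12}$. The equality in \eqref{key} gives $B_T\le FT(\frac12+288F/D)$, which is less than $FT$ for large $\ell$.

\section{Related Work}
The closest work is \cite{Liu}, to which ONSEG and the bound \eqref{bound} are due. We know of no other proof of that bound, and of no earlier observation that it exceeds $2FT$. The gradient estimate and the shrunken feasible set come from \cite{FKM}, and the Newton update from \cite{HAK}. Nice functions were introduced in \cite{HLS}, where the growth inequality \eqref{growth} is also used. It is a familiar fact that a bounded function on a large set cannot be very strongly convex, and \eqref{curv} is a version of that fact for nice functions.

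For strongly convex Lipschitz losses, Agarwal et al.~\cite{ADX} had already reached the rate $T^{2/3}$, up to logarithms, with a first-order method. He and Zhang~\cite{HZ} removed the Lipschitz assumption from the $\mathcal O(T^{3/4})$ analysis of one-point gradient descent. Theorem~\ref{repair} applies their device to ONSEG, and we claim no new technique for it. Online Newton methods that also estimate Hessians and adapt their sampling distribution attain the rate $\sqrt T$, up to logarithms, for all bounded convex losses \cite{Fokkema,Bakhtiari}. Those results concern different algorithms.

\section{Conclusions}
The main theorem of \cite{Liu} follows from the curvature estimate $\sigma rD\le18F$ and the inequality $a+1/a\ge2$ for $a>0$. The proof keeps the original constants and applies to any feasible sequence of plays, which shows that the bound says nothing specific about ONSEG. With the original parameters the algorithm can have linear regret. With the sampling radius $r\gamma/2$, it has expected regret $\mathcal O(T^{2/3}\log^{1/3}T)$ on bounded strongly convex losses.

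\begin{thebibliography}{9}
\bibitem{ADX} Agarwal, A., Dekel, O., Xiao, L.: Optimal algorithms for online convex optimization with multi-point bandit feedback. In: COLT (2010)
\bibitem{Bakhtiari} Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
\bibitem{FKM} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: SODA, pp. 385--394 (2005)
\bibitem{Fokkema} Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. arXiv:2406.06506 (2024)
\bibitem{HAK} Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Machine Learning 69, 169--192 (2007)
\bibitem{HLS} Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: On graduated optimization for stochastic non-convex problems. In: ICML (2016). Numbering as in arXiv:1503.03712
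\bibitem{HZ} He, L., Zhang, L.: Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942 (2026)
\bibitem{Liu} Liu, B., Li, J., Song, Y., Liang, X., Jian, L., Liu, H.: Online Newton step algorithm with estimated gradient. arXiv:1811.09955 (2018)
\bibitem{Zinkevich} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
\end{thebibliography}

\end{document}
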